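# Projected Heat Flow Has a Freezing Threshold at Logarithmic Width in Low-Temperature Random Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Projecting bit-flip heat flow onto a restricted Boltzmann machine in the logarithmic-mean transport metric gives the Wasserstein natural gradient flow of entropy. We study this scheme for $n$ visible units, $m$ hidden units, and independent $N(0,\sigma^2)$ initial parameters, where $n\sigma^2\ge\log^{11}n$ and $m\sigma^2\le\log^{-4}n$. With high probability there is a sharp threshold at $m=\log_2n+O(\log\log n)$. Below it, the initial relative projection residual tends to zero. Above it, the heat vector is almost normal to the model, and the projected flow is frozen for a time $\exp(cn\sigma^2)$. Its total variation error then tends to one at every fixed positive time. Freezing above the threshold extends to all larger $\sigma\le1$ when $m\le n^{1/4}$. For $\sigma=n^{-\gamma}$ with $1/4<\gamma<1/2$ and $m\le\log^2n$, the model approximates the whole true trajectory, so the failure is caused by the projection. If in addition $m=o(\log n)$, the projected flow converges to the true flow on bounded time intervals. The proofs compare the transport metric with the Fisher information of the hidden layer.

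## 1 Models, projected heat flow, and the results

For $x\in\{-1,1\}^n$ and $h\in\{-1,1\}^m$, put $\bar h=(1,h)$, with coordinates numbered $0,\dots,m$. A restricted Boltzmann machine (RBM) with parameter $\theta=(W,b)\in\mathbb R^{n\times(m+1)}\times\mathbb R^m$ has joint law

$$P_\theta(x,h)\propto\exp(x^TW\bar h+b\cdot h).$$

Column $0$ of $W$ holds the visible biases. Write $w_i$ for the rows of $W$, and $p_\theta,q_\theta$ for the laws of $x$ and $h$. If $x^i$ is $x$ with bit $i$ flipped, the heat flow is

$$(Lp)(x)=\sum_i\bigl(p(x^i)-p(x)\bigr),\qquad T_t=e^{tL}.$$

Let $\Lambda(r,s)=(r-s)/(\log r-\log s)$ be the logarithmic mean. At a positive law $p$, the transport norm of a vector $s$ with sum zero is

$$\|s\|=\sup_\varphi\frac{\sum_x\varphi(x)s(x)}{\mathcal E_p(\varphi)^{1/2}},\qquad
\mathcal E_p(\varphi)=\frac12\sum_{x,i}\Lambda\bigl(p(x),p(x^i)\bigr)\bigl(\varphi(x)-\varphi(x^i)\bigr)^2.\tag{1}$$

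In this metric, heat flow is the gradient flow of $\mathcal H(p)=\sum_xp(x)\log(2^np(x))$ [2]. Let $J=Dp_\theta$, and define the Wasserstein information matrix by $v^TG_\theta v=\|Jv\|^2$. The *projected heat flow*, a natural gradient flow in the sense of [3], is

$$G_\theta\dot\theta=-\nabla_\theta\mathcal H(p_\theta).\tag{2}$$

Its velocity $y=J\dot\theta$ is the orthogonal projection of the heat vector $u=Lp_\theta$ onto the range of $J$. This projection defines $y$ even when $G_\theta$ is singular.

We take the entries of the initial parameter $\theta$ to be independent $N(0,\sigma^2)$ variables, with $m\ge1$ and $\sigma$ depending on $n$. Put $\ell=\log n$. We consider two ranges, of smaller and larger weights:

$$\text{(S)}\quad n\sigma^2\ge\ell^{11},\ \ m\sigma^2\le\ell^{-4};\qquad\qquad
\text{(L)}\quad m\sigma^2>\ell^{-4},\ \ \sigma\le1,\ \ m\le n^{1/4}.$$

Set

$$B=\frac{n\sigma^2}{1+\sigma\sqrt m}.$$

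Then $B\ge n\sigma^2/2$ under (S), and $B\ge n^{3/4}/(2\ell^4)$ under (L). Single bars denote the Euclidean or Frobenius norm. "With high probability" means with probability tending to one as $n\to\infty$.

**Theorem 1.** *There are absolute constants $c,C>0$ for which the following statements hold with high probability.*

*(a) Assume* (S) *and $2^m\le n/\ell^3$. Then $\|u-y\|^2\le(C/\ell)\|u\|^2$ at $\theta$.*

*(b) Assume* (S) *or* (L)*, and $2^m\ge n\ell^3$. Then $\|y\|\le e^{-cB}\|u\|$ at $\theta$, and*

$$G_{\theta'}\succeq e^{3cB}I\qquad\text{whenever }|\theta'-\theta|\le e^{-cB}.\tag{3}$$

*The solution of (2) from $\theta$ exists for $0\le t\le e^{cB}$ and satisfies $|\theta(t)-\theta|\le e^{-cB}$ there. For every fixed $t_0>0$,*

$$\inf_{t_0\le t\le e^{cB}}d_{\rm TV}\bigl(p_{\theta(t)},T_tp_\theta\bigr)\ge1-o(1).$$

The second theorem shows that freezing occurs even when the model can approximate the solution, and that narrower machines do solve the equation.

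**Theorem 2.** *Fix $\gamma\in(1/4,1/2)$ and $T<\infty$, and let $\sigma=n^{-\gamma}$.*

*(a) If $m\le\ell^2$, then $\sup_{t\ge0}d_{\rm TV}(p_{e^{-2t}\theta},T_tp_\theta)\to0$ in probability.*

*(b) If $m=o(\ell)$, then with high probability the solution of (2) exists on $[0,T]$ and*

$$\sup_{0\le t\le T}d_{\rm TV}\bigl(p_{\theta(t)},T_tp_\theta\bigr)=o(1).$$

For example, take $\sigma=n^{-1/3}$. With two hidden units, the error of the scheme at time one tends to zero. With $\lceil1.01\log_2n\rceil$ hidden units it tends to one, although simply rescaling the parameters would have given a vanishing error.

Ferudun [1] proved that $u=y$ on regular charts for $m=1$, and that $u\ne y$ generically for $m=2$ and $n\ge4$. Width-dependent error estimates are left open there. For continuous pushforward models, [4] bounds the error of projected Wasserstein flows in terms of the projection residual, and [5] analyzes a one-dimensional scheme.

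The threshold has a simple explanation. The law $p_\theta$ is a mixture of $2^m$ product laws with very little overlap. Heat flow moves the components and preserves their weights. Changing the weights has an exponential transport cost, so the projection must satisfy $2^m-1$ almost rigid constraints using $nm+n+m$ parameters. The high cost of moving mass between separated modes is known; see Li and Zhao [6] for one-dimensional Gaussian mixtures, and [7] for annealing paths. The main work here is to show that, above the threshold, *every* parameter direction pays this cost.

## 2 Transport cost and the hidden layer

Below, $c,C$ are positive constants that may change from line to line, and $n$ is large. Define the fields

$$a_i(h)=w_i\cdot\bar h,\qquad\Phi_j(x)=b_j+\sum_iw_{ij}x_i\quad(1\le j\le m).$$

Given $h$, the visible law $P_h$ is a product with means $\tanh a_i$. Given $x$, the hidden law is a product with means $\tanh\Phi_j$. Also $q_\theta(h)\propto e^{b\cdot h}\prod_i\cosh a_i(h)$. We write $E$ for expectation under $P_\theta$, and $\mathbb E$ for expectation over random parameters or auxiliary variables.

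For a direction $v=(V,\beta)$, where $V$ has rows $v_i$, put

$$S_v(h)=\beta\cdot h+\sum_i(v_i\cdot\bar h)\tanh a_i,\qquad
X_v(x,h)=\sum_i(v_i\cdot\bar h)(x_i-\tanh a_i).$$

The derivative of $\log q_\theta$ in this direction is $S_v-ES_v$. That of $\log P_\theta$ is $\Sigma_v=X_v+S_v-ES_v$. Set

$$H(v)=\operatorname{Var}S_v,\qquad Q(V)=E\sum_i(v_i\cdot\bar h)^2,\qquad\omega=\sum_jE\operatorname{sech}^2\Phi_j.$$

Thus $H$ is the Fisher information of the hidden marginal, and $\omega$ is the expected total variance of $h$ given $x$.

**Lemma 3.** *If $S_v$ is constant and all $|a_i(h)|\le1$, then*

$$\|u-Jv\|^2\le2Q(V+2W)+4E\sum_ia_i^6.$$

*Proof.* The direction $v$ fixes $q_\theta$ to first order. Hence $Jv-u=\sum_hq_\theta(h)s_h$, where $s_h$ is the derivative of $P_h$ when its means move with velocities

$$\dot\mu_i=(v_i\cdot\bar h)\operatorname{sech}^2a_i+2\tanh a_i.$$

Let $\partial_i\varphi$ be the value of $\varphi$ at $x_i=1$ minus its value at $x_i=-1$. Then

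$$\sum_x\varphi s_h=\frac12\sum_i\dot\mu_iE_{P_h}\partial_i\varphi,\qquad
\mathcal E_{P_h}(\varphi)=\sum_i\frac{\tanh a_i}{2a_i}E_{P_h}(\partial_i\varphi)^2.$$

The coefficients in the last sum exceed $1/4$, so $|\sum_x\varphi s_h|\le|\dot\mu|\,\mathcal E_{P_h}(\varphi)^{1/2}$. Concavity of $\Lambda$ gives $\mathcal E_{p_\theta}\ge\sum_hq_\theta(h)\mathcal E_{P_h}$. By Cauchy–Schwarz, $\|u-Jv\|^2\le E|\dot\mu|^2$. Finally use $|\tanh a-a\operatorname{sech}^2a|\le\frac23|a|^3$. $\square$

**Lemma 4.** *Suppose $m\le n$ and all $|w_{ij}|\le\ell$. With $e(v)=n^C\bigl(\sqrt\omega\,|v|\,\|Jv\|+\omega|v|^2\bigr)$, one has*

$$H(v)\le e(v),\qquad EX_v^2\le2\sqrt{Q(V)}\,\|Jv\|+e(v).$$

*Proof.* Let $\psi$ be $S_v$ or $X_v$, and test (1) with $\varphi(x)=E[\psi\mid x]$. Both $\psi$ and $\Sigma_v$ are bounded by $Cn|v|$. Two independent samples of $h$ given $x$ differ with probability at most $\sum_j\operatorname{sech}^2\Phi_j(x)$. This bounds the conditional covariance of $\psi$ and $\Sigma_v$, and gives

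$$\sum_x\varphi\,Jv=E[\varphi\Sigma_v]=E[\psi\Sigma_v]+O(n^2\omega|v|^2).$$

Since $E[X_v\mid h]=0$, the main term is $H(v)$ or $EX_v^2$, respectively.

Flipping $x_i$ changes $\Phi_j$ by at most $2\ell$, and changes $\tanh\Phi_j$ by at most $2\ell n^4\operatorname{sech}^2\Phi_j(x)$. So the total variation distance between the hidden laws given $x$ and $x^i$ is at most $n^C\sum_j\operatorname{sech}^2\Phi_j(x)$. The same bound holds for its square. Using $\Lambda(r,s)\le(r+s)/2$, we obtain

$$\mathcal E_{p_\theta}(\varphi)\le\frac12E\sum_i\bigl(\varphi(x)-\varphi(x^i)\bigr)^2
\le E\sum_i\bigl(\psi(x,h)-\psi(x^i,h)\bigr)^2+n^C\omega|v|^2.$$

The last expectation is $0$ for $S_v$ and $4Q(V)$ for $X_v$. $\square$

**Lemma 5.** *Every parameter satisfies*

$$\omega\le\sum_{j=1}^m\max_h\prod_i\Bigl(1+w_{ij}^2\operatorname{sech}^2\bigl(a_i(h)-w_{ij}h_j\bigr)\Bigr)^{-1/2}.$$

*Proof.* Let $p'$ be the visible law after deleting hidden unit $j$. Since $p_\theta\propto p'\cosh\Phi_j$,

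$$E\operatorname{sech}^2\Phi_j\le E\operatorname{sech}\Phi_j=1/E_{p'}\cosh\Phi_j.$$

The law $p'$ is a mixture of products with fields $\alpha_i=a_i(h)-w_{ij}h_j$. Under any one of them, with expectation $E'$,

$$(E'\cosh\Phi_j)^2\ge E'e^{\Phi_j}\,E'e^{-\Phi_j}=\prod_i(1+\sinh^2w_{ij}\operatorname{sech}^2\alpha_i).$$

Now use $\sinh^2w\ge w^2$. $\square$

We use Gaussian concentration and the scalar Chernoff and Bernstein inequalities in their usual forms [10]. For $m\le n$, standard Gaussian estimates give, outside an event of probability $O(n^{-4})$,

$$|\theta|_\infty\le\sigma\ell/2,\qquad\max_i|w_i|^2\le C\sigma^2(m+\ell),\qquad
s_j(W)=\sigma\bigl(\sqrt n+O(\sqrt{m+\ell})\bigr),\tag{4}$$

where the $s_j$ are the singular values. Gross's logarithmic Sobolev inequality on the cube [13] gives, in our normalization,

$$\|u\|^2=\mathcal E_{p_\theta}(\log p_\theta)\ge4\mathcal H(p_\theta).\tag{5}$$

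## 3 Few hidden units: a balanced direction

Below the threshold, we shrink most rows of $W$ at almost the same rate while keeping the hidden marginal exactly stationary. The first step of the next proof is a leverage-score reweighting, an idea taken from [11].

**Lemma 6.** *Let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform sign vectors, and write $\varepsilon_i^S=\prod_{j\in S}\varepsilon_{ij}$. Fix real numbers $d_{iS}$, where $S$ ranges over at most $N\le n$ distinct nonempty sets. With probability $1-O(1/\ell)$, there is $\lambda\in\mathbb R^n$ such that*

$$\sum_i\lambda_i\varepsilon_i^Sd_{iS}=0\quad\text{for every }S,\qquad\sum_i(\lambda_i-1)^2\le CN\ell.$$

*Proof.* Put $\tau=1/(16\ell)$ and $D_S(s)=\sum_is_id_{iS}^2$. For $\eta>0$, the function

$$\tau\sum_i\log s_i-\sum_S\log(\eta+D_S(s))$$

attains its maximum on $(0,1]^n$. At a maximizer, the numbers $\sum_Ss_id_{iS}^2/(\eta+D_S)$ are at most $\tau$, with equality when $s_i<1$. Their sum is at most $N$, so at most $N/\tau$ of the $s_i$ differ from one.

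Take a subsequential limit $s\in[0,1]^n$ as $\eta\to0$. Keeping only the coordinates with $D_S>0$, define

$$\zeta_i=\bigl(\sqrt{s_i/D_S}\;\varepsilon_i^Sd_{iS}\bigr)_S,\qquad A=\sum_i\zeta_i\zeta_i^T,\qquad\zeta=\sum_i\zeta_i.$$

The $\zeta_i$ are independent and centered, $|\zeta_i|^2\le\tau$, and $\mathbb EA=I$. For such a sum, the matrix Chernoff bound [12] states that $A\succeq I/2$ except with probability at most $Ne^{-1/(8\tau)}\le1/n$. Markov's inequality gives $|\zeta|^2\le N\ell$ except with probability $1/\ell$.

On these events, $r_i=\zeta_i^TA^{-1}\zeta$ satisfies $\sum_ir_i\zeta_i=\zeta$ and $|r|^2\le2N\ell$. Take $\lambda_i=\sqrt{s_i}(1-r_i)$. The equations with $D_S=0$ hold term by term, and the others hold by construction. The distance from $\lambda$ to the all-ones vector is at most $\sqrt{N/\tau}+|r|$. $\square$

*Proof of Theorem 1(a).* The function $a\tanh a$ is even. Therefore $a_i\tanh a_i$ has a Fourier expansion in the characters $\bar h^S$, with $S\subseteq\{0,\dots,m\}$ of even size. Its coefficients are $\varepsilon_i^Sd_{iS}$, where $\varepsilon_i$ is the sign vector of $w_i$ and $d_{iS}$ depends only on the absolute values of its entries.

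Condition on those absolute values, and apply Lemma 6 with $N=2^m$. The direction $v_i=-2\lambda_iw_i$, $\beta=0$ has constant $S_v$. By (4), for every $h$,

$$\max_ia_i^2\le Cm\sigma^2\ell\le C\ell^{-3},\qquad cnm\sigma^2\le\sum_ia_i^2\le Cnm\sigma^2.$$

Lemma 3 now gives

$$\|u-y\|^2\le\|u-Jv\|^2\le C2^m\ell^2m\sigma^2+C\ell^{-6}nm\sigma^2\le Cnm\sigma^2/\ell.$$

The mutual information between $x$ and $h$ is at most $m\log2$. Hence

$$\mathcal H(p_\theta)\ge E\mathcal H(P_h)-m\log2\ge cnm\sigma^2,$$

and (5) finishes the proof. $\square$

## 4 A quantitative transversality estimate

Exchanging the two layers in the dimension theorem of Montúfar and Morton [9] shows that $\theta\mapsto q_\theta$ has generic rank $\min\{nm+n+m,\,2^m-1\}$. We need a lower bound on its least singular value at a typical parameter. We start from large weights that cut out a Hamming ball, as in [8, 9], and carry the estimate to typical weights by analytic continuation. The tool is a classical minimum-modulus argument of Cartan type.

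**Lemma 7.** *Let $g$ be holomorphic with $|g|\le1$ on the sector $|\arg s|<\pi/4$. Suppose $|g(1)|\ge e^{-N}$, where $N\ge1$. For $R\ge2$ and $0<\delta\le1/2$,*

$$|g(s)|\ge\exp\bigl(-CNR^2\log(NR/\delta)\bigr)$$

*for all $s\in[1/R,R]$ outside a set of length at most $\delta$.*

*Proof.* The map $\zeta=(1-s^2)/(1+s^2)$ takes the sector onto the unit disc and $1$ to $0$. On $[1/R,R]$, one has $|\zeta|\le1-R^{-2}$ and $|d\zeta/ds|\ge R^{-3}$.

By Jensen's formula, $g$ has $d\le2NR^2$ zeros in $|\zeta|\le1-R^{-2}/2$. Divide by their Blaschke factors. The quotient is bounded by one and has modulus at least $e^{-N}$ at zero. Harnack's inequality bounds its modulus below by $e^{-4NR^2}$ on $|\zeta|\le1-R^{-2}$.

If $d>0$, remove intervals of radius $\delta/(2dR^3)$ around the real parts of the zeros. Their preimages in $[1/R,R]$ have total length at most $\delta$. At the remaining real points, each Blaschke factor has modulus at least $\delta/(4dR^3)$. $\square$

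From now on, put $k=\lceil\log_2(n\ell^3)\rceil$.

**Proposition 8.** *Let $z_1,\dots,z_n$ be independent random vectors in $\mathbb R^{k+1}$ with densities at most $n^k$, and let $1\le R\le n$. Outside an event of probability $n^{-4}$, either $\max_i|z_i|_1>R$, or all $v_0,\dots,v_n\in\mathbb R^{k+1}$ satisfy*

$$\sum_{h\in\{-1,1\}^k}\Bigl(v_0\cdot\bar h+\sum_{i=1}^n(v_i\cdot\bar h)\tanh(z_i\cdot\bar h)\Bigr)^2\ge e^{-CR^2\ell^{10}}\sum_{i=0}^n|v_i|^2.\tag{6}$$

*Proof.* Fix $i$ and condition on the other vectors. Let $\mathcal U\subset\mathbb R^{\{-1,1\}^k}$ be spanned by the affine functions and their products with $\tanh(z_j\cdot\bar h)$, $j\ne i$. Then $\dim\mathcal U\le n(k+1)$. With $\Pi$ the orthogonal projection onto $\mathcal U$, define

$$A(z)v=\frac{(I-\Pi)\bigl[(v\cdot\bar h)\tanh(z\cdot\bar h)\bigr]}{5\cdot2^{k/2}},\qquad D(z)=\det\bigl(A(z)^TA(z)\bigr).$$

The transpose involves no conjugation, so $D$ is meromorphic. The inequality

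$$|\tanh(s+\mathrm it)|^2\le1+(\sinh^2s+\cos^2t)^{-1}$$

shows that $|\tanh(s+\mathrm it)|\le5$ when $|t|\le|s|+1$. Consequently, for real $z,z'$ with $|z|_1\le1$, the function $s\mapsto D(z+sz')$ is holomorphic and bounded by one on the sector of Lemma 7. For real $z$, all singular values of $A(z)$ are at most one, so the least is at least $\sqrt{D(z)}$.

*A witness.* The average of $\sum_{h\in\mathcal N}\Pi_{hh}$ over Hamming balls $\mathcal N$ of radius one is at most $n(k+1)^2/2^k\le1/2$. Choose a ball, with center $h^*$, for which this sum is at most $1/2$. Every $f$ supported on it satisfies $|(I-\Pi)f|\ge|f|/\sqrt2$. Taking differences between the center and its neighbors also gives $|(v\cdot\bar h)1_{\mathcal N}|\ge|v|/(k+2)$.

At $z^*=k(3-k,h^*)$, the function $\tanh(z^*\cdot\bar h)$ differs from $2\cdot1_{\mathcal N}-1$ by at most $2e^{-2k}$. Since $\mathcal U$ contains the affine functions, $|A(z^*)v|\ge e^{-k}|v|$. Thus

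$$D(z^*)\ge e^{-2k(k+1)},\qquad|z^*|_1\le2k^2.$$

*Continuation to small weights.* Let $\mathcal B_r=\{z:|z|_1\le r\}$, and note that $\operatorname{vol}\mathcal B_1\le1$. Put $\delta=e^{-C_1\ell^2}$, with $C_1$ a large constant, and $r=1/(16k^2)$.

For each $z\in\mathcal B_1$, Lemma 7 gives $D(z+s(z^*-z))\ge e^{-N_1}$ for all $s\in[r,2r]$ outside a set of length $\delta$. Here $N_1=O(\ell^8)$. For every $s\in[r,2r]$, the map $z\mapsto z+s(z^*-z)$ decreases volume, and the image of $\mathcal B_1$ contains $\mathcal B_{1/2}$. By Fubini's theorem,

$$\mathcal F_1=\{z\in\mathcal B_{1/2}:D(z)<e^{-N_1}\}\quad\text{satisfies}\quad\operatorname{vol}\mathcal F_1\le\delta/r.$$

*Continuation to radius $R$.* For $z\in\mathcal B_{1/2}\setminus\mathcal F_1$, Lemma 7 gives $D(sz)\ge e^{-N_2}$ for all $s\in[2R,4R]$ outside a set of length $\delta$. Here $N_2=O(R^2\ell^{10})$. Put $\mathcal F_2=\{z\in\mathcal B_R:D(z)<e^{-N_2}\}$. Since $s^{-1}\mathcal F_2\subseteq\mathcal B_{1/2}$,

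$$2R(4R)^{-k-1}\operatorname{vol}\mathcal F_2\le\int_{2R}^{4R}\operatorname{vol}(s^{-1}\mathcal F_2)\,ds\le2R\delta/r+\delta.$$

For large $C_1$, the density bound makes the probability of $z_i\in\mathcal F_2$ at most $n^{-5}$.

Take a union bound over $i$, and let $f$ be the function whose squares are summed in (6). Applying the projection $I-\Pi$ belonging to index $i$ gives $|v_i|\le e^{N_2/2}|f|$ for each $i\ge1$. Finally, $|v_0|\le|f|+\sum_{i\ge1}|v_i|$. $\square$

## 5 From transversality to freezing

The hidden law may be far from uniform, and it depends on the same weights as the functions in (6). We separate the two by deleting a block of $k$ hidden units.

**Proposition 9.** *Under the hypotheses of Theorem 1(b), with high probability,*

$$H(v)\ge e^{-o(B)}|v|^2\qquad\text{for all }v.$$

*Proof.* We have $m\ge k\ge\ell$. Fix $K\subseteq\{1,\dots,m\}$ of size $k$, and write $h=(g,h')$ with $g\in\{-1,1\}^K$. Define

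$$\alpha_i(h')=\sum_{j\notin K\cup\{0\}}w_{ij}h_j,\qquad z_i(h')=\bigl(w_{i0}+\alpha_i(h'),(w_{ij})_{j\in K}\bigr),$$

and the probability law

$$\nu(h')\propto\exp\Bigl(\sum_{j\notin K}b_jh_j\Bigr)\prod_i\cosh\alpha_i(h').$$

Call the parameters appearing in $\nu$ *external*. Conditional on them, and for fixed $h'$, the $z_i(h')$ are independent Gaussian vectors with densities at most $n^k$. Moreover,

$$q_\theta(g,h')=\frac{\nu(h')F(g,h')}{Z},\qquad F=e^{b_K\cdot g}\prod_i\frac{\cosh(z_i\cdot\bar g)}{\cosh\alpha_i},\qquad Z=\sum_{g,h'}\nu F.$$

Take $R=1$ under (S), and $R=(m+1)\ell$ under (L). In both cases $R^2\ell^{10}=o(B)$. Sample $\theta$, and then sample $h'$ from $\nu$. We claim that, with probability $1-O(n^{-4})$,

$$\max_i|z_i(h')|_1\le R,\qquad q_\theta(g,h')\ge e^{-o(B)}\nu(h')\quad\text{for every }g.\tag{7}$$

*Range* (L). The first bound follows from (4). For fixed $h$, the variables $\log\cosh a_i(h)$ are independent, their common law does not depend on $h$, and their subexponential norm is at most

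$$C\min\{\sigma\sqrt m,\sigma^2m\}\le CmB/n.$$

Bernstein's inequality and a union bound show that all $2^m$ sums $\sum_i\log\cosh a_i(h)$ lie within $CBm^{3/2}/\sqrt n=o(B)$ of their mean, with the required probability. Since also $m\ell=o(B)$, every hidden state has probability at least $e^{-o(B)}$.

*Range* (S). Deleting row $i$ from the definition of $\nu$ gives a law independent of that row. The density of $\nu$ relative to this law is at most $\cosh\alpha_i$. Thus, for a centered Gaussian $\xi$ of variance at most $\ell^{-4}$,

$$\mathbb E\,\nu(|\alpha_i|>1/\ell)\le\mathbb E\bigl[\cosh\xi;\ |\xi|>1/\ell\bigr]\le Ce^{-\ell^2/4}.$$

We may therefore assume that all $|\alpha_i|\le1/\ell$. As $\sigma^2\le\ell^{-5}$, (4) gives the first bound in (7).

Condition on the external parameters and such an $h'$. Put $\tau=(k+1)\sigma^2$, so that $n\tau=O(\ell B)$ and $\tau\le2\ell^{-4}$. For fixed $g$, the variables $\xi_i=z_i\cdot\bar g-\alpha_i$ are independent $N(0,\tau)$. Since $(\log\cosh)''(s)\ge1-s^2$,

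$$\mathbb E\log\frac{\cosh(\alpha_i+\xi_i)}{\cosh\alpha_i}\ge\frac\tau2(1-\alpha_i^2-\tau).$$

The sum of these logarithms is $\sqrt n$-Lipschitz in $(\xi_i)$. It falls below its mean by more than $\ell\sqrt{n\tau}=o(B)$ with probability at most $e^{-\ell^2/2}$. A union bound over $g$, together with the bound on $b$ in (4), gives $\log F\ge n\tau/2-o(B)$ for all $g$.

On the other hand, the expectation of $Z$ given the external parameters is exactly $2^ke^{k\sigma^2/2+n\tau/2}$. By Markov's inequality, $\log Z\le n\tau/2+O(\ell)$ except with probability $n^{-4}$. This proves (7).

*Conclusion.* Call $h'$ good if (7) holds and the vectors $z_i(h')$ satisfy (6). By Proposition 8 and Markov's inequality, the good states have $\nu$-mass at least $1/2$, except with probability $O(n^{-4})$ over $\theta$. We may require this simultaneously for at most $m$ blocks $K$ covering all hidden units.

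For fixed $h'$, the function $S_v-ES_v$ of $g$ has the form in (6). Its coefficient vectors are

$$v_i'=\Bigl(v_{i0}+\sum_{j\notin K\cup\{0\}}v_{ij}h_j,\ (v_{ij})_{j\in K}\Bigr),\qquad v_0'=(\text{a constant},\ \beta_K).$$

Summing over good states shows that, for each $K$, some $h'$ satisfies $\sum_i|v_i'|^2\le e^{o(B)}H(v)$. As $K$ varies, this bounds every $\beta_j$ and $v_{ij}$ with $j\ge1$ by $e^{o(B)}\sqrt{H(v)}$. The first coordinate of $v_i'$ then gives the same bound for $v_{i0}$. $\square$

*Proof of Theorem 1(b).* For fixed $j$ and $h$, the events

$$\{|w_{ij}|\ge\sigma,\ |a_i(h)-w_{ij}h_j|\le1\}\qquad(1\le i\le n)$$

are independent, each with probability at least $c/(1+\sigma\sqrt m)$. In both ranges, $m=o\bigl(n/(1+\sigma\sqrt m)\bigr)$. Chernoff's inequality therefore shows that, with high probability, at least $cn/(1+\sigma\sqrt m)$ of them occur for every pair $(j,h)$. Lemma 5 gives $\omega\le e^{-c_0B}$ for an absolute constant $c_0>0$.

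Fix $c=c_0/4$ for the rest of the proof. Both $\log\omega$ and $H(v)$, for $|v|=1$, are $n^C$-Lipschitz functions of the parameter. Hence

$$\omega\le2e^{-c_0B},\qquad H(v)\ge e^{-o(B)}|v|^2$$

throughout the ball $|\theta'-\theta|\le e^{-cB}$. The first inequality of Lemma 4 gives $\|Jv\|^2\ge e^{c_0B-o(B)}|v|^2$ there, proving (3).

In this ball, the derivative of $\mathcal H$ in a unit direction $v$ is $E[\Sigma_v\log(2^np_{\theta'})]=O(n^C)$. So (2) has speed at most $n^Ce^{-3cB}$, and cannot reach the boundary by time $e^{cB}$. In particular, $d_{\rm TV}(p_{\theta(t)},p_\theta)=o(1)$ up to that time. Also

$$\|y\|^2=\nabla\mathcal H^TG_\theta^{-1}\nabla\mathcal H\le e^{-2cB}.\tag{8}$$

It remains to show that the true flow moves. Gaussian integration by parts gives

$$\mathbb E\sum_iw_i\tanh a_i(h)=\lambda\bar h,\qquad\lambda=n\sigma^2\,\mathbb E\operatorname{sech}^2a_1\ge B/C,$$

with $\lambda$ independent of $h$. For a unit vector $e$, the variable $(e\cdot w_i)\tanh a_i$ has subexponential norm at most $C\sigma\min\{1,\sigma\sqrt m\}\le C\sqrt m\,B/n$. Apply Bernstein's inequality to every $h$ and to a $1/2$-net of at most $5^{m+1}$ unit vectors. With high probability,

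$$\max_h\Bigl|\sum_iw_i\tanh a_i(h)-\lambda\bar h\Bigr|\le CBm/\sqrt n=o(B\sqrt m).$$

Under $T_tP_h$, the bits are independent with means $e^{-2t}\tanh a_i$. The total variance of $W^Tx$ is at most $|W|^2\le Cnm\sigma^2=o(B^2m)$. Under $T_tp_\theta$, therefore,

$$\frac{|W^Tx|}{\lambda\sqrt{m+1}}=e^{-2t}+o(1)$$

with probability $1-o(1)$, uniformly in $t\in[0,\infty]$. This statistic separates $p_\theta$ from $T_tp_\theta$ for all $t\ge t_0$. The case $t=\infty$, Pinsker's inequality, and (5) also give $\|u\|\ge1$. Together with (8), this completes the proof. $\square$

The bound (3) does not involve the objective, which gives a broader consequence.

**Corollary 10.** *Assume the hypotheses of Theorem 1(b), and fix $A>0$. With high probability, the following holds for every $\eta\ge0$ and every smooth $\mathcal F$ with $|\nabla\mathcal F|\le n^A$ on the unit ball around $\theta$. The flow $(G+\eta I)\dot\theta=-\nabla\mathcal F$ from $\theta$ stays within $e^{-cB}$ of $\theta$ up to time $e^{cB}$. The same is true if the arithmetic mean replaces $\Lambda$ in (1).*

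*Proof.* Inside the ball in (3), the speed is at most $n^Ae^{-3cB}$. The proof of (3) used $\Lambda$ only through $\Lambda(r,s)\le(r+s)/2$. $\square$

This covers the average negative log-likelihood of any data set. It also covers the relative entropy with respect to any Gibbs law whose potential is polynomially bounded.

## 6 Following the heat equation

Here $\sigma=n^{-\gamma}$ and $\rho=e^{-2t}$. Constants may depend on $\gamma$ and $T$. We use repeatedly that $n\sigma^4$ is a negative power of $n$.

*Proof of Theorem 2(a).* By (4), $|W\bar h|^2=(m+1)\sigma^2(n+O(\sqrt n\,\ell))$ and $\sum_ia_i^4\le\sigma^4n^{1+o(1)}$, uniformly in $h$. Since $\log\cosh a=a^2/2+O(a^4)$ and $b\cdot h=o(1)$,

$$q_{\rho\theta}(h)=(1+o(1))2^{-m}\tag{9}$$

uniformly in $h$ and $\rho\in[0,1]$. Thus $T_tp_\theta$ and $p_{\rho\theta}$ have asymptotically equal mixture weights. Their components have mean vectors $(\rho\tanh a_i)$ and $(\tanh\rho a_i)$, at distance at most $(\sum_ia_i^6)^{1/2}=o(1)$. By Pinsker's inequality, product laws with means in $[-1/2,1/2]$ have total variation distance at most a constant times the Euclidean distance between their means. $\square$

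For part (b), write $\Gamma=W(0)/\sigma$ and

$$W(t)=\sigma\rho Y,\qquad Y=\Gamma+\Delta.$$

We need a balanced direction for every small perturbation $\Delta$.

**Lemma 11.** *Let $m=o(\ell)$. With high probability, for every $\rho\in(0,1]$ and $|\Delta|\le n^{1/10}$, there is a matrix $\Xi$ with*

$$|\Xi|\le Cm|\Delta|+n^{o(1)}$$

*such that $v=(-2\sigma\rho(Y+\Xi),0)$ has constant $S_v$ at the weights $\sigma\rho Y$.*

*Proof.* Let $f=\log\cosh$, and let $S\subseteq\{0,\dots,m\}$ have even size $d\ge2$. The coefficient of $\bar h^S$ in $f(w\cdot\bar h)$ is $w^S\,\mathbb Ef^{(d)}(w\cdot\xi)$. Here the $\xi_j$ are independent, uniform on $[-1,1]$ for $j\in S$ and on $\{-1,1\}$ otherwise. The expansion

$$f''(s)=-\sum_{r\in\mathbb Z}\bigl(s-\mathrm i\pi(r+\tfrac12)\bigr)^{-2}$$

shows that $f^{(d)}(0)\ne0$ and $\sup_{\mathbb R}|f^{(d+2)}|\le d^2|f^{(d)}(0)|$. Since $f^{(d+1)}(0)=0$, the function $e_S(w)=\mathbb Ef^{(d)}(w\cdot\xi)/f^{(d)}(0)$ satisfies

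$$|e_S-1|\le d^2|w|_1^2,\qquad|\partial_je_S|\le d^2|w|_1.$$

Put $C_S(z)=z^Se_S(\sigma\rho z)$. Constancy of $S_v$ is equivalent to

$$\sum_i\nabla C_S(Y_i)\cdot(Y_i+\Xi_i)=0\qquad\text{for every such }S.\tag{10}$$

There are $2^m-1=n^{o(1)}$ equations. If $|z|\le C\sqrt\ell$, every multilinear monomial in $z$ is bounded by $e^{|z|_1}=n^{o(1)}$. For such $z$, therefore, $\nabla C_S=\nabla z^S+O(\sigma^2n^{o(1)})$.

Call row $i$ regular if $|\Delta_i|\le\sqrt\ell$. There are at most $|\Delta|^2$ other rows. On those rows take $\Xi_i=-Y_i$, which has norm at most $C|\Delta_i|$ by (4).

Define matrices $M_0$ and $M$, acting on $\mathbb R^{n\times(m+1)}$, by their rows

$$(M_0)_S=\frac{\bigl(\nabla z^S(\Gamma_i)\bigr)_i}{\sqrt{n|S|}},\qquad
M_S=\frac{\bigl(\nabla C_S(Y_i)\,1_{i\text{ regular}}\bigr)_i}{\sqrt{n|S|}}.$$

Gaussian multilinear monomials are orthonormal and have fourth moments at most $3^{m+1}=n^{o(1)}$. Thus $\mathbb EM_0M_0^T=I$, and Chebyshev's inequality gives, with high probability,

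$$|M_0M_0^T-I|=o(1),\qquad\max_S\Bigl|\sum_i\Gamma_i^S\Bigr|\le n^{1/2+o(1)}.$$

The monomial bounds give $|M-M_0|\le n^{o(1)}(\sigma^2+n^{-1/2}|\Delta|)=o(1)$. Hence $MM^T\succeq I/4$, and (10) can be solved on the regular rows with norm at most $2|MY|$.

Let $\Delta'$ be $\Delta$ with its irregular rows set to zero. Use Euler's identity $z\cdot\nabla z^S=|S|z^S$, and then expand $Y_i^S$ around $\Gamma_i$. The quadratic remainders and the omitted rows contribute $O(n^{o(1)}|\Delta|^2)$ to the sum over $i$. We obtain

$$(MY)_S=|S|(M_0\Delta')_S+n^{o(1)}\,O\bigl(1+n^{-1/2}|\Delta|^2+\sqrt n\,\sigma^2\bigr).$$

Thus $|MY|\le2(m+1)|\Delta|+n^{o(1)}$. $\square$

*Proof of Theorem 2(b).* Consider the compact set of pairs $(t,\theta)$ with

$$0\le t\le T,\qquad|\Delta|\le n^{1/10},\qquad\tfrac12\le2^mq_\theta(h)\le2\quad\text{for all }h.\tag{11}$$

By (9), the last two conditions hold strictly at the initial point. On this set, all fields $a_i$ and all weights are $o(1)$, and

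$$\sum_ia_i^6\le\sigma^6\rho^6n^{1+o(1)}\le\sigma^2\rho^2.$$

Each column of $W$ has norm at least $\sigma\rho\sqrt n/2$. Lemma 5 gives $\omega\le e^{-cn\sigma^2}$, which is smaller than every power of $1/n$.

Near-uniformity of $q_\theta$ gives, for every direction $v=(V,\beta)$,

$$\tfrac12|V|^2\le Q(V)\le2|V|^2,\qquad EX_v^2\ge\tfrac12Q(V),\qquad\sqrt{H(v)}\ge\tfrac12|\beta|-n|V|.$$

In particular, $|v|\le Cn(Q(V)+H(v))^{1/2}$. Add the two inequalities of Lemma 4 and absorb the error terms, to get $Q(V)+H(v)\le C\|Jv\|^2$. Applying the first of them again yields

$$|V|\le C\|Jv\|,\qquad H(v)\le n^C\sqrt\omega\,\|Jv\|^2.\tag{12}$$

Also $|v|\le Cn\|Jv\|$, so $G_\theta$ is positive definite. The solution therefore exists as long as (11) holds.

At each such time, take $v=(V,0)$ from Lemma 11, and let $u=Lp_{\theta(t)}$. Orthogonal projection and Lemma 3 give

$$\|J(\dot\theta-v)\|\le\|u-Jv\|\le C\sigma\rho(|\Xi|+1).$$

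Since $\sigma\rho\dot\Delta=(\dot W-V)-2\sigma\rho\,\Xi$, the first bound in (12) implies

$$|\dot\Delta|\le Cm|\Delta|+n^{o(1)}.$$

Gronwall's inequality gives $|\Delta|\le e^{CmT}n^{o(1)}=n^{o(1)}$.

Since $S_v$ is constant, $H(\dot\theta)=H(\dot\theta-v)$. The second bound in (12) then gives

$$\Bigl|\frac d{dt}\log q_{\theta(t)}(h)\Bigr|\le\bigl(2^{m+1}H(\dot\theta)\bigr)^{1/2}=o(1).$$

Neither the bound on $\Delta$ nor those on $q_\theta$ in (11) can be attained, so the solution reaches time $T$.

Its hidden marginal is uniformly $(1+o(1))2^{-m}$. Its component mean vectors differ from those of $p_{\rho\theta(0)}$ by at most $\sigma\sqrt{m+1}\,|\Delta|=o(1)$. The comparison of mixtures in part (a) finishes the proof. $\square$

## 7 Scope and attribution

The question of using RBMs and Wasserstein natural gradients to approximate evolution equations is discussed in [1], with reference to the AIM workshop [14]. For the heat equation and the random initial data of Theorem 2, the scheme converges when $m=o(\log n)$ and fails just beyond $m=\log_2n$. The failure resembles locking in finite element methods [15], where a stiff constraint makes an otherwise adequate approximation space unusable. Rescaling time does not restore consistency, since the cosine of the angle between $u$ and any tangent vector at $\theta$ is at most $e^{-cB}$.

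The threshold is proved sharp for the initial residual, in range (S). Convergence of trajectories is proved only under the stronger assumptions of Theorem 2(b). The dynamics for $m=\alpha\log_2n$ with $0<\alpha<1$ remain open. No claim is made for $m$ comparable to $n$, for $\sigma=O(n^{-1/2})$, or for schemes that take finite steps using the ambient transport distance. The powers of $\log n$ have not been optimized.

The metric, the cost of transport between modes, the Hamming-ball witness, and the reweighting idea come from the works cited above. The new results are the threshold and freezing theorem, the quantitative bound on the hidden Fisher information, and the convergence theorem for narrow machines. No proof relies on numerical computation.
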